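# A Short Proof of the Guarantees of Decentralized Elimination, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Decentralized Elimination (Féraud, Alami and Laroche, 2019), in which asynchronous players vote to identify a near-optimal arm. Its two main theorems cannot be proved as printed: we give counterexamples to the claims on privacy, failure probability and stopping time. We then recover the announced failure probability and message bound with a short proof, after adjusting the vote threshold, the local confidence level and the stopping rule. Every subroutine is covered when the $\epsilon$-optimal arm is unique; otherwise the subroutine must retain the best arm. One binomial estimate gives the announced sample complexity formula for $\delta\le1/16$. It also gives, for all $\delta$, a bound that is linear rather than quadratic in the inverse activation probability. Finally, for a unique $\epsilon$-optimal arm, we obtain privacy by randomizing the votes, at the price of more voters.

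## 1 Introduction

### 1.1 Motivations

A service provider wants to learn which of $K$ options its users prefer without collecting their clicks. Féraud, Alami and Laroche (2019), hereafter FAL, proposed that each device explore on its own and broadcast only the options it rejects. An option is dropped once enough devices have rejected it.

Their analysis multiplies the error probabilities of the voters. However, the voters are selected by their votes, and they influence each other through the dropped options. Our aim is an analysis that handles both effects and is still shorter than the original.

### 1.2 Principle

Suppose that $m$ votes remove an arm, and that we wait until $2m-1$ players have finished. If fewer than $m$ players err, the best arm gets fewer than $m$ votes and every bad arm gets $m$. So only one event has to be bounded, with no bookkeeping over elimination epochs.

For the running time, it is enough to follow a fixed set of frequent players. This avoids the random set of most active players and the quadratic inequality used by FAL.

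### 1.3 Related works

We refer throughout to the extended version of FAL. The standard subroutines are due to Even-Dar et al. (2006). Hillel et al. (2013) use voting for distributed exploration, and note that agreement is harder when several arms are $\epsilon$-optimal. The closest later work is by Rio et al. (2023), who study two-level elimination under differential privacy and under the privacy notion of FAL. As we recall it, their second algorithm corrupts votes at random, an idea also used in Section 4. We know of no earlier correction or shorter proof of the theorems of FAL.

Our tools are classical. They are majority amplification, the tail bounds of Hoeffding (1963), and randomized response (Warner, 1965). We handle the dependence between players by the argument used for parallel repetition of interactive proofs (see Goldreich, 1999).

### 1.4 Our contribution

Section 2 recalls the problem and the claims of FAL. Section 3 states corrected forms of their Theorems 1 and 2, and Section 4 treats privacy. Section 5 shows that the original statements are false, which is why **we prove corrected statements and not the printed ones**. The proofs are in Section 7 and use no result of FAL.

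## 2 The decentralized exploration problem

There are $N$ players and a set $\mathcal K$ of $K\ge2$ arms. In each round a player is drawn independently from a distribution $P_x$ of full support. She reads the messages broadcast so far, plays an arm, and may broadcast messages.

**Assumption 1 (stochastic rewards).** Given the sequence of active players, rewards are independent and lie in $[0,1]$. Their laws do not change with time, and arm $k$ has mean $\mu_k$ for every player.

**Definition 1 ($\epsilon$-optimal arm).** Fix an arm $k^*$ of largest mean, and let $\mathcal K_\epsilon=\{k:\mu_k\ge\mu_{k^*}-\epsilon\}$. Arms in $\mathcal K_\epsilon$ are *$\epsilon$-optimal*, and the others are *bad*.

As in FAL, let $\eta\in(0,1)$ and $\delta\in[\eta^N,\eta^2]$, and put $M=\lfloor\log\delta/\log\eta\rfloor$. Then
$$2\le M\le N,\qquad \eta^{M+1}<\delta\le\eta^M .$$
Let $p^*$ be the $M$-th largest activation probability, so that $p^*\le1/M$.

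The algorithm of FAL runs a subroutine with confidence $1-\eta$ on each player and removes an arm after $M$ votes. It stops when every player holds a single arm. Their Theorem 1 makes three claims, for every subroutine.

- **Privacy.** The messages of one player do not identify an $\epsilon$-optimal arm with probability above $1-\eta$.
- **Accuracy.** The failure probability is at most $\eta^M$.
- **Communication.** At most $MK-1$ messages are sent.

Their Theorem 2 claims that, if the subroutine needs $\tau$ samples, the algorithm stops within $T_0$ rounds with probability at least $\pi_0$, where
$$T_0=\frac{\tau}{p^*}+\frac1{(p^*)^2}\sqrt{\frac{p^*\tau}{2}\log\frac1\delta}+\frac{1}{2(p^*)^2}\log\frac1\delta,$$
$$\pi_0=(1-\delta)\bigl(1-I_{1-p^*}(T_0-\tau,\tau+1)\bigr)^M .$$
Here $I$ is the regularized incomplete beta function.

## 3 Decentralized Elimination

### 3.1 ArmSelection subroutine

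Player $n$ holds a set $\mathcal K^n$, initially $\mathcal K$. Each call of her subroutine plays an arm and may *discard* arms from $\mathcal K^n$. Between calls, the vote may also *withdraw* arms from $\mathcal K^n$. A subroutine with nothing left to do idles.

**Definition 2 (level and length).** A subroutine has *level* $\alpha$ and *length* $\tau\ge1$ if, however arms other than $k^*$ are adaptively withdrawn,
$$\mathbb P\bigl(k^*\in\mathcal K^n\subseteq\mathcal K_\epsilon\ \text{ after }\tau\text{ calls}\bigr)\ge1-\alpha. \tag{1}$$
It is *deferred* if it discards arms only at call $\tau$.

Any subroutine can be deferred by holding back its discards until the last call.

**One $\epsilon$-optimal arm.** Here (1) says that the subroutine ends with $\{k^*\}$ with probability at least $1-\alpha$, which is Property 2 of FAL. If this is known only in the absence of withdrawals, the subroutine can ignore them and run internally on all of $\mathcal K$. So every ArmSelection subroutine of FAL is covered.

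**Several $\epsilon$-optimal arms.** Here (1) is an additional requirement, since $k^*$ itself must be kept. Uniform sampling meets it. Play each arm $\lceil8\epsilon^{-2}\log(2K/\alpha)\rceil$ times, and keep the arms whose empirical mean is within $\epsilon/2$ of the largest. By Hoeffding's inequality, all estimation errors are below $\epsilon/4$ with probability at least $1-\alpha$. In that case $k^*$ is kept and every bad arm is discarded.

### 3.2 Algorithm description

Fix a threshold $m\ge1$ with $2m-1\le N$. The *shared set* $\mathcal S$ consists of the arms that have received fewer than $m$ votes.

> **Algorithm 1: Decentralized Elimination with threshold $m$**
>
> When player $n$ is active and has made fewer than $\tau$ calls:
>
> 1. She replaces $\mathcal K^n$ by $\mathcal K^n\cap\mathcal S$.
> 2. She calls her subroutine and broadcasts one vote against each discarded arm.
> 3. If this was her $\tau$-th call, she broadcasts *done*.
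>
> The algorithm stops at the first message after which $|\mathcal S|=1$ or $2m-1$ players have broadcast *done*. Its output is the arm of smallest index in $\mathcal S$.

Steps 1 and 2 are those of FAL. Step 3 and the stopping rule remove the need to wait for rare players, who read the output when they are next active.

### 3.3 Analysis of the algorithm

Put $N'=2m-1$ if the subroutine is deferred, and $N'=N$ otherwise.

**Theorem 1.** *With any subroutine of level $\alpha$, Algorithm 1 sends at most $(2m-1)K-1$ messages, and outputs a bad arm with probability at most $\binom{N'}{m}\alpha^m$. In particular, for*
$$m=\lceil M/2\rceil,\qquad \alpha=\Bigl(\delta\Big/\tbinom{N'}{m}\Bigr)^{1/m}, \tag{2}$$
*it fails with probability at most $\delta\le\eta^M$ and sends at most $MK-1$ messages.*

The cost of the correction is the smaller level $\alpha$. Since $\delta>\eta^{3m}$, the choice (2) gives $\alpha\ge\eta^3m/(eN)$ in general, and $\alpha\ge\eta^3/4$ for a deferred subroutine. In the latter case $\log(1/\alpha)=O(\log(2/\eta))$.

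Let $W$ be the first round by which $M$ players have each been active $\tau$ times. This is the quantity studied in the proof of Theorem 2 of FAL. For $a>0$, let
$$T(a)=\frac{\tau+\sqrt{a\tau}+a}{p^*}.$$

**Theorem 2.** *With $m=\lceil M/2\rceil$, Algorithm 1 stops by round $W$. Moreover:*

1. *With probability at least $1-\delta$, we have $W\le T\bigl(2\log(M/\delta)\bigr)$.*
2. *If $\delta\le1/16$, then $W\le T_0$ with probability at least $\pi_0$.*

The second bound is the formula of FAL with its exact constants. Section 5.3 shows that it needs some restriction on $\delta$. The first bound needs none, and has no term in $1/(p^*)^2$.

**Corollary 1.** *With (2) and the uniform sampling subroutine, Algorithm 1 stops with probability at least $1-\delta$ within*
$$O\left(\frac1{p^*}\Bigl(\frac K{\epsilon^2}\log\frac K\eta+\log\frac M\delta\Bigr)\right)$$
*rounds. If the $\epsilon$-optimal arm is unique, deferred Median Elimination replaces $\log(K/\eta)$ by $\log(2/\eta)$.*

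## 4 Decentralized exploration with private votes

Theorem 1 makes no privacy claim. Privacy requires a player's messages to be unreliable, whereas the guarantee on a subroutine only bounds its error from above. So noise has to be added.

In this section the $\epsilon$-optimal arm is unique. To give a meaning to the adversary's confidence, we draw the instance, independently of the activations, from any prior under which $k^*$ is uniform. Let $\mathcal M_n$ denote the messages of player $n$.

**Definition 3 (privacy).** An algorithm is *$(\epsilon,\eta)$-private* if $\mathbb P(k^*=k\mid\mathcal M_n)\le1-\eta$ for all $n$ and $k$.

Summing over $k$ shows that this forces $\eta\le1-1/K$. For $\eta<1-1/K$, set
$$\gamma=1-\frac{\eta K}{K-1},\qquad R=\left\lceil\frac{16(1-\eta)}{\gamma^2}\log\frac K\delta\right\rceil .$$

> **Algorithm 2: Randomized vote**
>
> Each player runs a subroutine of level $1/4$ without withdrawals, and selects a remaining arm after $\tau$ calls. Each of the first $R$ players to finish broadcasts one arm: her selection with probability $\gamma$, and a uniformly random arm otherwise. The output is an arm named most often.

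**Theorem 3.** *If $N\ge R$, Algorithm 2 is $(\epsilon,\eta)$-private and sends $R$ messages. On every instance with a unique $\epsilon$-optimal arm, it fails with probability at most $\delta$. If $1/2\le\eta\le1-2/K$ and $\delta\le1/K$, then $R=O(M)$.*

## 5 Counterexamples

### 5.1 Setting

We now consider the original algorithm, with the parameters of the experiments of FAL: $K=10$, $\epsilon=0.25$, $\eta=0.9$ and $\delta=0.05$. Thus $M=28$ and $\eta^M<0.053$. Take $N=29$. In instance $j\in\{1,\dots,10\}$, arm $j$ always pays $1$ and the others always pay $0$.

At these parameters, the *blind* subroutine keeps one uniformly random arm of its input at its first call. At other parameters it runs any admissible subroutine. Whatever the history, if its input contains an $\epsilon$-optimal arm, it keeps one with probability at least $1/10=1-\eta$. So it satisfies Properties 1 and 2 of FAL, with one epoch and $\tau=1$.

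### 5.2 Theorem 1 of FAL

The communication claim is correct. The other two are not.

**Privacy.** Use Naive Elimination, which samples every arm and keeps the empirical best. A player who votes then rejects exactly the nine arms that pay $0$. Her messages identify $k^*$ with probability $1$, against a claimed maximum of $0.1$.

**Accuracy.** With the blind subroutine, the output has the same law in all ten instances. In one of them it is therefore correct with probability at most $0.1$. The failure probability is at least $0.9$, against a claimed bound below $0.053$.

Taking $\eta$ small does not help. Fix any $\eta$, $\delta$ and $K\ge3$. Let a player act blindly at her first call with probability $\eta/2$, and otherwise run a subroutine with error $\eta/2$ that discards nothing at its first call. Let $P_x$ be uniform and $N\to\infty$.

With probability tending to $1$, some $2M-1$ blind players appear before any player appears twice. Each votes against all shared arms but one. (We read line 14 of FAL's algorithm as a test for a nonempty set, as their text describes.) Two surviving arms would then hold at least $2M-1$ votes between them, which is impossible. So the survivor is chosen without using any reward, and on some instance the failure probability is at least $1-1/K-o(1)$.

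The product $\eta^M$ in FAL accounts for one fixed set of $M$ voters. The binomial coefficient in our Theorem 1 accounts for the choice of that set.

### 5.3 Theorem 2 of FAL

**The stopping rule.** Use the blind subroutine. Give player 29 probability $10^{-6}$, and give the other players equal probabilities. Then $1000<T_0<1500$, and
$$I_{1-p^*}(T_0-1,2)\le\mathbb P\bigl(\mathrm{Bin}(1000,1/29)\le1\bigr)<10^{-10}.$$
Hence $\pi_0>0.94$. But the algorithm cannot stop before player 29 is active, which happens by round $T_0$ with probability below $0.002$.

Stopping when the shared set is a singleton does not repair the claim. Without player 29, this requires the other 28 players to keep the same arm, which has probability $10^{-27}$.

**The range of $\delta$.** Even the bound on $W$ fails for $\delta$ near $1$. Take $N=M=4$, uniform players, $\log(1/\delta)=1/(200\tau)$ and $\eta=\delta^{1/4}$. Then $4\tau<T_0<4\tau+1$. So $W\le T_0$ requires each player to be active exactly $\tau$ times in the first $4\tau$ rounds. By Stirling's formula, this has probability $\Theta(\tau^{-3/2})$ as $\tau\to\infty$. The beta term tends to $1/2$ by the central limit theorem, so $\pi_0=\Theta(\tau^{-1})$, which is larger.

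## 6 Conclusion and future works

After correction, the accuracy of Decentralized Elimination follows from a bound on the number of erring players, and its running time follows from one binomial tail. Privacy needs a separate mechanism. We leave open how to treat several $\epsilon$-optimal arms when the subroutine may discard $k^*$, or when the votes must be private.

## 7 Proofs

### Proof of Theorem 1

The algorithm stops almost surely, because $N\ge2m-1$ and every player is active infinitely often.

**Part 1: Communication.** Votes are cast only against arms of $\mathcal S$, so no arm receives more than $m$. Just before the last message, at least two arms have fewer than $m$ votes, and at most $2m-2$ players have broadcast *done*. Hence $\mathcal S$ is nonempty at the end, and the number of messages is at most
$$(mK-2)+(2m-2)+1\le(2m-1)K-1 .$$

**Part 2: A bad output requires $m$ errors.** Say that a player *errs* if she discards $k^*$, or if she holds a bad arm after her $\tau$-th call. Suppose that fewer than $m$ players err. Then $k^*$ stays in $\mathcal S$, so the output is $k^*$ if the algorithm stops with $|\mathcal S|=1$. Otherwise $2m-1$ players are done, and at least $m$ of them have not erred. A bad arm still in $\mathcal S$ was never withdrawn, so these $m$ players all voted against it, a contradiction.

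**Part 3: $m$ errors are unlikely.** Condition on the sequence of active players. This fixes a set of $N'$ players outside which nobody can err before the algorithm stops. For a deferred subroutine, they are the first $2m-1$ players to be active $\tau$ times. Freeze the run when it stops or when $m$ players have erred. Until then, $k^*$ is never withdrawn.

Let $v_n(h)$ be the largest probability that player $n$ errs, starting from her local history $h$, over all withdrawal rules that spare $k^*$. It is defined by backward induction on her $\tau$ calls. It is at most $\alpha$ initially, by (1), and it equals $1$ once she has erred. Since it is a maximum over withdrawals, its conditional expectation does not increase when she moves, whichever arms other than $k^*$ are withdrawn.

Fix a set $B$ of $m$ players, and let $h^n_t$ be the history of player $n$ after round $t$. Each round changes at most one factor of $\prod_{n\in B}v_n(h^n_t)$, using fresh randomness. So this product is a supermartingale, and
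$$\mathbb P(\text{all of }B\text{ have erred by round }t)\le\mathbb E\prod_{n\in B}v_n(h^n_t)\le\alpha^m .$$
Let $t\to\infty$ and sum over the $\binom{N'}m$ sets $B$. The last assertion of the theorem follows since $2\lceil M/2\rceil-1\le M$. ∎

### Proof of Theorem 2

The algorithm stops by round $W$ because $2m-1\le M$. Write $p=p^*\le1/M\le1/2$. We use the following case of Theorem 1 of Hoeffding (1963): for $p\le1/2$ and $0<\tau<tp$,
$$\mathbb P\bigl(\mathrm{Bin}(t,p)\le\tau\bigr)\le\exp\left(-\frac{(tp-\tau)^2}{2tp(1-p)}\right). \tag{3}$$

Let $t=\lfloor T(a)\rfloor+1$ and $q=\mathbb P(\mathrm{Bin}(t,p)\le\tau)$. If $W>T(a)$, one of the $M$ most likely players is active fewer than $\tau$ times in $t-1$ rounds, hence at most $\tau$ times in $t$ rounds. Also, $(x-\tau)^2/x$ is increasing for $x\ge\tau$ and is at least $a$ at $x=\tau+\sqrt{a\tau}+a<tp$. The union bound and (3) therefore give
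$$\mathbb P\bigl(W>T(a)\bigr)\le Mq,\qquad q\le\exp\left(-\frac a{2(1-p)}\right). \tag{4}$$
Taking $a=2\log(M/\delta)$ proves the first bound.

For the second, take $a=\log(1/\delta)/(2p)$, so that $T(a)=T_0$. Since $\frac1{p(1-p)}=\frac1p+\frac1{1-p}\ge M+1$, (4) gives $q\le\delta^{(M+1)/4}$. For $\delta\le1/16$, it follows that $(Mq)^2\le\delta M^24^{1-M}\le\delta$. Hence
$$1-Mq\ge\frac{1-\delta}{1+Mq}\ge\frac{1-\delta}{(1+q)^M}\ge(1-\delta)(1-q)^M\ge\pi_0 .$$
The last step uses $q=I_{1-p}(t-\tau,\tau+1)$, $t>T_0$, and the fact that $I_x(b,c)$ decreases in $b$. ∎

### Proof of Corollary 1

Both subroutines are deferred, so $\alpha\ge\eta^3/4$. Uniform sampling has length $O(K\epsilon^{-2}\log(K/\alpha))$. Median Elimination returns an $\epsilon$-optimal arm with probability at least $1-\alpha$ after $O(K\epsilon^{-2}\log(2/\alpha))$ samples (Even-Dar et al., 2006). Insert these lengths in the first bound of Theorem 2, using $T(a)\le\frac32(\tau+a)/p^*$. ∎

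### Proof of Theorem 3

Let $b=(1-\gamma)/K=\eta/(K-1)$, so that $b+\gamma=1-\eta$. Condition on the activations, which determine who speaks and when.

**Part 1: Privacy.** On every instance, a speaking player names any given arm with probability between $b$ and $1-\eta$. By Bayes' rule,
$$\mathbb P(k^*=k\mid\mathcal M_n)\le\frac{1-\eta}{1-\eta+(K-1)b}=1-\eta .$$
For a silent player, the posterior is $1/K\le1-\eta$.

**Part 2: Accuracy.** Fix an instance and an arm $k\ne k^*$. The $R$ messages are independent. Each names $k^*$ with probability at least $x=b+3\gamma/4$, and names $k$ with probability at most $y=b+\gamma/4$. Let $D$ be the number of messages naming $k$ minus the number naming $k^*$, and let $z=\sqrt{x/y}>1$. Then
$$\mathbb P(D\ge0)\le\mathbb E z^D\le\bigl(1+y(z-1)-x(1-1/z)\bigr)^R=\bigl(1-(\sqrt x-\sqrt y)^2\bigr)^R .$$
Since $x-y=\gamma/2$ and $x,y\le1-\eta$, we have $(\sqrt x-\sqrt y)^2\ge\gamma^2/(16(1-\eta))$. So $\mathbb P(D\ge0)\le\delta/K$, and we sum over $k$.

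**Part 3: Communication.** Exactly $R$ messages are sent. In the stated range, $b\le1/K\le(1-\eta)/2$, so $\gamma\ge(1-\eta)/2$. Moreover, $\log(K/\delta)\le2\log(1/\delta)$ and $\log(1/\eta)\le2(1-\eta)$. Hence
$$R\le1+256\,\frac{\log\delta}{\log\eta}=O(M).\qquad ∎$$
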